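\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}
\usepackage[ruled,noend]{algorithm2e}
\newtheorem{defx}{Definition}
\newtheorem{lemmx}{Lemma}
\newtheorem{thmx}{Theorem}

\begin{document}
\title{How deep must an ordered-neighborhood kernel look?\\
HD0L sequence equivalence is coNP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernels for graphs with ordered neighborhoods describe a node by the string of labels collected in a traversal of depth $h$. We ask how large $h$ must be to reveal every difference that these strings can reveal. For color refinement on $n$ nodes, $n$ rounds suffice. We show that strings can require depth $2^{\Omega(\sqrt{n\log n})}$, whichever string kernel is used, even for two graphs that differ only in the order of two edges. Deciding whether their strings agree at all depths is coNP-hard. Since the strings form HD0L sequences, this proves that the classical HD0L sequence equivalence problem is coNP-hard and that polynomially many terms do not suffice to decide it. For systems of polynomial growth we prove that the problem is coNP-complete. We also show that equivalence of HDT0L sequences, and hence of copyful streaming string transducers, is PSPACE-hard. The main tool is a circuit of polynomial size that computes a conjunction using only concatenation.
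\end{abstract}

\section{Introduction}

Many graph kernels collect information from increasingly large neighborhoods of a node, and their main parameter is the number of iterations. For the Weisfeiler-Lehman kernel~\cite{wl} this parameter has a natural limit. Every iteration refines a partition of the $n$ nodes, so two nodes that are not separated after $n$ iterations are never separated.

The KONG framework of Draief, Kutzkov, Scaman and Vojnovic~\cite{kong} treats graphs in which each node lists its neighbors in a given order. In every iteration a node concatenates the strings of its neighbors, and the resulting strings are compared by a string kernel. Draief et al.\ use $k$-gram frequencies. They leave two directions open: the gain obtainable from different neighbor orderings, and the use of richer string kernels such as alignment kernels. A basic question underlies both. If a change of ordering affects the strings at all, by what depth must it do so?

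The partition argument does not answer this question, because concatenation forgets where one neighbor's string ends and the next begins. In fact the question is an old one in another form. The neighbor lists define a morphism of a free monoid, and the strings of a node are the images of its iterates under the labeling. Such a sequence of strings is called an HD0L sequence. We are therefore asking how many terms of two HD0L sequences have to be compared to establish that the sequences are equal.

\paragraph{Related work}
For D0L sequences, where the labeling is the identity, equivalence was proved decidable by Culik and Fri\v{s}~\cite{cf}; see~\cite{rs} for background. The $2n$-conjecture asserts that $2n$ terms suffice over $n$ letters. Karhum\"aki~\cite{kar} proved it for $n=2$. Honkala gave a linear bound for marked morphisms~\cite{marked} and a polynomial bound for nonerasing systems of polynomial growth~\cite{honpoly}. Ruohonen~\cite{ruo08} gave a polynomial-time algorithm for each fixed alphabet.

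Equivalence is also decidable for HD0L sequences and for HDT0L sequences, which use several morphisms~\cite{ck,ruo86,hon00}. Explicit test sets are studied in~\cite{ruo05}. HDT0L equivalence is interreducible with equivalence of copyful streaming string transducers~\cite{fr}, and polynomial automata give it an Ackermannian upper bound~\cite{bdsw}. The lower bound in~\cite{bdsw} multiplies registers, an operation that strings do not provide. We are not aware of a published NP- or coNP-hardness result for either sequence equivalence problem, or of a superpolynomial lower bound on the number of HD0L terms needed. At a single depth given in unary, equality can be tested in polynomial time~\cite{pla}.

The obstacle to a hardness proof is conjunction. In a group, a commutator is trivial as soon as one of its arguments is, which is the basis of Barrington's theorem~\cite{bar}. Strings have no inverses. Boolean combinations of word equations can be expressed using additional, existentially quantified unknowns~\cite{kmp}, but a traversal cannot guess their values. The closest published precursor of our construction is due to Karhum\"aki and Plandowski~\cite{kp}; see also~\cite{ks}. From the identity $(ababa)^j=(ab)^ja^j(ba)^j$, valid for $j\le2$ and false for $j=3$, they obtain an equation that acts as a conjunction of four bits. We need arbitrarily many bits, at polynomial cost.

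Once conjunction is available, we use the Chinese remainder encoding of Stockmeyer and Meyer~\cite{sm} and Kozen's theorem on intersections of automata~\cite{koz}. Our general upper bound follows Ruohonen's approach~\cite{ruo05,ruo08} of encoding strings by polynomials whose exponents satisfy linear recurrences.

\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item Exchanging two edges in an $n$-node graph with two labels can leave all strings unchanged up to depth $2^{\Omega(\sqrt{n\log n})}$ and then change one of them (Theorem~\ref{thm:depth}). Deciding that the exchange is never visible is coNP-hard, and so is HD0L sequence equivalence (Theorem~\ref{thm:conp}).
\item The depth bound is optimal, up to the constant in the exponent, for graphs whose strings have bounded length. For strings of polynomial growth the problem is coNP-complete. For unrestricted graphs we prove a doubly exponential bound on the depth, so a gap remains there (Theorem~\ref{thm:upper}).
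\item For $k$-gram frequencies, depth $O(n^k)$ suffices, and no polynomial bound has a degree independent of $k$ (Theorem~\ref{thm:kgram}).
\item With two edge sets in place of one, the problem is PSPACE-hard. Thus HDT0L sequence equivalence and equivalence of copyful streaming string transducers are PSPACE-hard (Theorem~\ref{thm:pspace}).
\end{itemize}

\paragraph{Paper outline}
Section~\ref{sec:prel} fixes notation and translates between graphs and morphisms. Section~\ref{sec:main} contains the construction, the theorems and their proofs. Section~\ref{sec:ex} gives concrete instances, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and problem formulation}
An \emph{ordered graph} is a directed graph with $n$ nodes and $m$ edges in which every node $v$ has a label $\ell(v)$ and an ordered list $N_v=(u_1,\dots,u_d)$ of out-neighbors. As in the breadth-first traversal of~\cite{kong}, put
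\[
s_v^0=\ell(v),\qquad s_v^{h+1}=s_{u_1}^h\cdots s_{u_d}^h,\qquad S_v^h=s_v^0s_v^1\cdots s_v^h .
\]
Thus $s_v^h$ lists the labels at the ends of the walks of length $h$ from $v$. If $v$ is a sink, then $s_v^h$ is empty for $h\ge1$.

\begin{defx}
Nodes $u,v$ are \emph{string equivalent} if $s_u^h=s_v^h$ for all $h\ge0$. Otherwise their \emph{separation depth} is the least $h$ with $s_u^h\ne s_v^h$.
\end{defx}

Nodes of different graphs are compared in the disjoint union. A graph has \emph{polynomial growth} if every node has at most one outgoing edge within its own strongly connected component. It is \emph{bounded} if, in addition, no walk meets two different cycles. The names describe the behavior of $|s_v^h|$ as $h$ grows.

\paragraph{Convolutional kernels}
A string kernel with feature map $\phi$ gives the graph feature map
\[
\Phi^h(G)=\sum_{v}\phi(S_v^h).
\]
We call the string kernel \emph{separating} if $\phi$ is injective. Examples are the Dirac kernel and the kernels that count all substrings or all subsequences.

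\paragraph{HD0L sequences}
An HD0L system consists of morphisms $\sigma:X^*\to X^*$ and $\ell:X^*\to\Sigma^*$ and a word $w\in X^*$. Its sequence is $(\ell(\sigma^h(w)))_{h\ge0}$. The \emph{sequence equivalence problem} asks whether two given systems have the same sequence.

An ordered graph defines such morphisms by $\sigma(v)=N_v$, and then $s_v^h=\ell(\sigma^h(v))$. Conversely, an HD0L system is an ordered graph if lists may have repeated entries and labels may be arbitrary strings. The word $w$ is represented by a new node with empty label and list $w$, which shifts the sequence by one. We prove Theorem~\ref{thm:upper} in this generality. All lower bounds use lists without repetitions and single-letter labels from $\{a,b\}$.

\paragraph{Snapshots and HDT0L sequences}
More generally, a graph may have several \emph{snapshots} $\gamma\in\Gamma$, with common nodes and labels and separate lists $N_v^\gamma$. A word $z\in\Gamma^*$ prescribes the snapshot used at each step:
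\[
s_v^{\varepsilon}=\ell(v),\qquad s_v^{\gamma z}=s_{u_1}^z\cdots s_{u_d}^z\quad\text{for }N_v^\gamma=(u_1,\dots,u_d).
\]
Deciding whether $s_u^z=s_v^z$ for all $z$ is an instance of \emph{HDT0L sequence equivalence}. For $|\Gamma|=1$ we recover the previous setting.

\paragraph{Results used}
Besides standard facts, we use two published theorems. Kozen~\cite{koz} proved that it is PSPACE-complete to decide whether a list of deterministic finite automata accepts a common word. Encoding letters in binary and prefixing a dummy letter shows that we may require a two-letter alphabet and a nonempty word. Landau~\cite{lan} proved that positive integers with sum at most $n$ have least common multiple at most $\exp((1+o(1))\sqrt{n\ln n})$.

\section{Main results}\label{sec:main}

We first construct the conjunction circuit and turn it into a graph. We then derive the lower bounds, complement them with upper bounds, and extend them to several snapshots.

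\paragraph{Algorithm}
For an integer $q\ge18$ and a bit $t$, define a morphism of $\{a,b\}^*$ by
\[
\mu_{q,t}(a)=a\,b\,a^{q-1},\qquad \mu_{q,t}(b)=a^{1+t}\,b\,a^{q-1-t}.
\]
The two images have the same length, and they differ exactly when $t=1$. A composition of $r$ such morphisms therefore distinguishes $a$ from $b$ exactly when all $r$ bits are $1$.

A graph cannot choose its morphisms according to the bits, since its neighbor lists are fixed. We will obtain the same composition from a fixed circuit of concatenations, each of whose input strings depends on at most one bit. The bits are carried through the circuit as strings, and each round re-expresses them in terms of the new pair of letter images. Algorithm~\ref{alg} outlines the construction.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Deterministic automata $\mathcal A_1,\dots,\mathcal A_r$ over $\Gamma$}
Build the circuit of Lemma~\ref{lem:circuit} for $r$ bits, with outputs $x,y$\;
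\For{each input node that depends on bit $i$}{
Attach a copy of $\mathcal A_i$ that generates its string (Lemma~\ref{lem:graph})\;}
Attach short cycles that generate the constant inputs\;
Add a root $\rho$ with label $a$\;
\Return{$G$ with $N_\rho=(x,y)$ and $G'$ with $N_\rho=(y,x)$ in every snapshot}\;
\caption{\textsc{HiddenSwap}}\label{alg}
\end{algorithm}

\paragraph{Conjunction by concatenation}
Write $\bar\beta=1-\beta$ for a bit $\beta$. For $q\ge10$ we represent $\beta$ by four strings:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $e(\beta)$ & $f_q(\beta)$ & $g_q(\beta)$ & $d_q(\beta)$\\
\midrule
$\beta=0$ & $a$ & $a$ & $a$ & $a$\\
$\beta=1$ & $a^2$ & $a^{q-9}$ & $a^qb$ & $a^{q-1}b$\\
\bottomrule
\end{tabular}
\end{center}
The next lemma says that $\mu_{q,t}$ maps the representation with parameter $q-8$ to fixed products of strings of the representation with parameter $q$. Each factor depends on at most one of $\beta$ and $t$, and no exponent depends on either.

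\begin{lemmx}\label{lem:id}
Let $q\ge18$, let $\beta,t\in\{0,1\}$, and write $\mu=\mu_{q,t}$. Then
\begin{align}
\mu(a)&=a\,b\,a^{q-1},\label{i1}\\
\mu(b)&=e(t)\,b\,e(\bar t)\,a^{q-3},\label{i2}\\
\mu(e(\beta))&=a\,b\,g_q(\beta)\,e(\beta)\,a^{q-3},\label{i3}\\
\mu(f_{q-8}(\beta))&=a\,b\,g_q(\beta)^{q-18}\,f_q(\beta)\,e(\bar\beta)^8,\label{i4}\\
\mu(g_{q-8}(\beta))&=a\,b\,g_q(\beta)^{q-9}\;e(t)\,d_q(\beta)\,e(\bar t)\;f_q(\beta)\,e(\beta)^3,\label{i5}\\
\mu(d_{q-8}(\beta))&=a\,b\,g_q(\beta)^{q-10}\;e(t)\,d_q(\beta)\,e(\bar t)\;f_q(\beta)\,e(\beta)^2\,a^2.\label{i6}
\end{align}
\end{lemmx}

\begin{proof}
Identities \eqref{i1} and \eqref{i2} follow from $e(t)=a^{1+t}$ and $e(\bar t)=a^{2-t}$. Put $A=\mu(a)$ and $B=\mu(b)$, and note that
\[
e(t)\,d_q(0)\,e(\bar t)=a^4,\qquad e(t)\,d_q(1)\,e(\bar t)=a^{q+t}\,b\,a^{2-t}.
\]

Suppose $\beta=0$. The left sides of \eqref{i3}--\eqref{i6} all equal $A=aba^{q-1}$. Each right side is $ab$ followed by a power of $a$, with respective exponents
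\[
1+1+(q-3),\quad (q-18)+1+16,\quad (q-9)+4+1+3,\quad (q-10)+4+1+2+2 .
\]
All four equal $q-1$.

Suppose $\beta=1$. The left sides are $A^2$, $A^{q-17}$, $A^{q-8}B$ and $A^{q-9}B$. For $c\ge1$,
\[
A^c=ab\,(a^qb)^{c-1}\,a^{q-1},\qquad A^cB=ab\,(a^qb)^{c-1}\,a^{q+t}b\,a^{q-1-t}.
\]
Since $g_q(1)=a^qb$, each right side agrees with its left side up to and including the last $b$. The numbers of letters $a$ after the last $b$ on the right sides are
\begin{align*}
2+(q-3)&=q-1, & (2-t)+(q-9)+6&=q-1-t,\\
(q-9)+8&=q-1, & (2-t)+(q-9)+4+2&=q-1-t,
\end{align*}
with \eqref{i3}, \eqref{i4} in the first column and \eqref{i5}, \eqref{i6} in the second. These are the required values.
\end{proof}

A \emph{layered circuit} has its nodes in layers $0,\dots,D$. The nodes in layer $0$ receive input strings. A node in layer $i>0$ has a nonempty list of distinct nodes of layer $i-1$, and its value is the concatenation of their values.

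\begin{lemmx}\label{lem:circuit}
Let $r\ge2$ and $q_0=8r+10$. One can construct in polynomial time a layered circuit with $O(r^2\log r)$ nodes and two nodes $x,y$ in its last layer, with the following property. Given bits $t_1,\dots,t_r$, supply the $8r+2$ inputs
\[
a,\quad b,\quad\text{and}\quad e(\beta),\ f_{q_0}(\beta),\ g_{q_0}(\beta),\ d_{q_0}(\beta)\quad\text{for }\beta=t_1,\bar t_1,\dots,t_r,\bar t_r .
\]
Then the values of $x$ and $y$ both have length $K_r=\prod_{i=1}^r(8i+11)$. They differ if and only if $t_1=\dots=t_r=1$.
\end{lemmx}

\begin{proof}
Put $q_j=q_0-8j$. Let $\psi_0$ be the identity and $\psi_j=\psi_{j-1}\circ\mu_{q_{j-1},t_j}$ for $1\le j\le r$. Note that $q_{j-1}\ge18$.

The circuit has $r$ rounds. After round $j$ it holds, in $8r+2$ nodes called registers, the images under $\psi_j$ of
\[
a,\quad b,\quad e(\beta),\ f_{q_j}(\beta),\ g_{q_j}(\beta),\ d_{q_j}(\beta)\qquad(\beta=t_1,\bar t_1,\dots,t_r,\bar t_r).
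\]
For $j=0$ these are the inputs. Apply $\psi_{j-1}$ to Lemma~\ref{lem:id} with $q=q_{j-1}$ and $t=t_j$. This expresses each register of round $j$ as a product of at most nine powers of registers of round $j-1$. The expressions do not depend on the values of the bits, and all exponents are less than $q_0$.

Let $\lambda=\lceil\log_2q_0\rceil$. A power $w^c$ with $1\le c<2^\lambda$ is computed in $\lambda$ layers of three nodes. In layer $i$ one node holds $w$ and two hold $w^{c_i}$, where $c_i=\max(1,\lfloor c/2^{\lambda-i}\rfloor)$. We have $c_1=1$, $c_\lambda=c$ and $c_{i+1}\in\{c_i,2c_i,2c_i+1\}$, so no list needs a repeated entry. Give every factor with nonzero exponent its own copy of this subcircuit, and concatenate the factors in one more layer. Each round then has $\lambda+1$ layers, and there are at most $r(8r+2)(27\lambda+1)$ non-input nodes.

Let $x$ and $y$ hold $\psi_r(a)$ and $\psi_r(b)$. Each $\mu_{q,t}$ multiplies lengths by $q+1$, which gives the length $K_r$. If all $t_j=1$, every $\mu_{q_{j-1},t_j}$ maps the two letters to distinct strings of equal length and is injective. Hence $\psi_r(a)\ne\psi_r(b)$. If some $t_j=0$, then $\mu_{q_{j-1},t_j}$ identifies any two strings of equal length, and $\psi_r(a)=\psi_r(b)$.
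\end{proof}

\paragraph{From circuits to graphs}
It remains to make the bits vary with the traversal.

\begin{lemmx}\label{lem:graph}
Let $\mathcal A_1,\dots,\mathcal A_r$, $r\ge2$, be complete deterministic automata over $\Gamma$ with $Q$ states in total. One can construct in polynomial time a graph with snapshots $\Gamma$, labels in $\{a,b\}$ and $8Q+O(r^2\log r)$ nodes, together with nodes $x,y$ and a number $D$, such that
\[
s_x^zs_y^z\ne s_y^zs_x^z
\]
holds if and only if $z=z'z''$, where $|z'|=D$ and $z''$ is a nonempty word accepted by all $\mathcal A_i$. If $|\Gamma|=1$ and every automaton is a cycle, the graph is bounded.
\end{lemmx}

\begin{proof}
Take the circuit of Lemma~\ref{lem:circuit}, with last layer $D$. Use its lists in every snapshot and label all its nodes $a$. Add $q_0$ sinks labeled $a$ and one sink labeled $b$.

Place the input node for the constant $a$ on a cycle of two nodes labeled $a$. Give the input node for the constant $b$ a single edge to a cycle of two nodes labeled $b$. These edges are also present in every snapshot. For every nonempty schedule $z''$, the two input nodes then have strings $a$ and $b$.

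Every other input has the form $a\,w^\beta$, where $\beta$ is $t_i$ or $\bar t_i$ and
\[
w\in\{a,\ a^{q_0-10},\ a^{q_0-1}b,\ a^{q_0-2}b\}.
\]
For this input make a copy of $\mathcal A_i$, label all its states $a$, and identify its initial state with the input node. For a state $p$, let $\beta(p)$ indicate that $p$ is accepting if $\beta=t_i$, and that $p$ is rejecting if $\beta=\bar t_i$. In snapshot $\gamma$, the list of $p$ begins with the successor state $p\cdot\gamma$. If $\beta(p\cdot\gamma)=1$, it continues with distinct sinks whose labels spell $w$.

A sink contributes to a string only if it is reached in the last step. Induction on $|z''|$ therefore gives
\[
s_p^{z''}=a\,w^{\beta(p\cdot z'')}\qquad\text{for }z''\ne\varepsilon .
\]
So on a nonempty $z''$ the input nodes carry exactly the inputs of Lemma~\ref{lem:circuit}, where $t_i$ records whether $\mathcal A_i$ accepts $z''$.

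If $z=z'z''$ with $|z'|=D$ and $z''\ne\varepsilon$, then $s_x^z$ and $s_y^z$ are the outputs of the circuit. They have equal length, so they commute exactly when they are equal. If $|z|\le D$, all walks from $x$ and $y$ end in the circuit. Both strings are then powers of $a$, and they commute.

In the case of the last assertion, the only cycles are the copies of the automata and the two cycles for the constants. Every edge that leaves a cycle ends in a sink.
\end{proof}

\paragraph{Lower bounds}
Let $|\Gamma|=1$ and let $G,G'$ be the graphs of Algorithm~\ref{alg}. The root $\rho$ has no incoming edge, so all other nodes have the same strings in both graphs. By Lemma~\ref{lem:graph},
\begin{equation}\label{eq:root}
s_\rho^h\text{ differs in }G\text{ and }G'\iff h=D+1+i\text{ with }i\ge1\text{ and all }\mathcal A_j\text{ accept }\gamma^i .
\end{equation}

\begin{thmx}\label{thm:depth}
For every sufficiently large $n$ there are bounded ordered graphs $G,G'$ on $n$ nodes and a number $h^*=2^{\Omega(\sqrt{n\log n})}$ with the following properties.
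\begin{enumerate}[label=(\roman*)]
\item The graphs have the same edges and the same labels from $\{a,b\}$. They differ only in the order of the two out-neighbors of one node $\rho$.
\item For $h<h^*$, every node has the same string $s_v^h$ in both graphs. Hence $\Phi^h(G)=\Phi^h(G')$ for every string kernel.
\item The strings $s_\rho^{h^*}$ differ. For $h\ge h^*$ we have $\Phi^h(G)\ne\Phi^h(G')$ for every separating string kernel.
\end{enumerate}
\end{thmx}

\begin{proof}
Let $p_1,\dots,p_r$ be the first $r$ primes. Let $\mathcal A_j$ be the cycle of length $p_j$ that accepts $\gamma^i$ when $p_j\mid i$. By \eqref{eq:root}, the first difference occurs at
\[
h^*=D+1+p_1\cdots p_r>r!\,.
\]
Since $p_r=O(r\log r)$, the graphs have $O(r^2\log r)$ nodes. We can thus take $r=\Omega(\sqrt{n/\log n})$ and pad with isolated nodes. This gives $\log h^*=\Omega(r\log r)=\Omega(\sqrt{n\log n})$.

At each depth the root strings of $G$ and $G'$ have equal length. So for $h\ge h^*$ the concatenations $S_\rho^h$ differ. The vector $\Phi^h(G)-\Phi^h(G')$ is the difference of their images under $\phi$, which is nonzero if $\phi$ is injective.
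\end{proof}

\begin{thmx}\label{thm:conp}
HD0L sequence equivalence is coNP-hard. This holds even if the two systems share the morphisms $\sigma$ and $\ell$, these come from a bounded ordered graph with labels in $\{a,b\}$, and the initial words are $xy$ and $yx$. For any separating string kernel, it is coNP-hard to decide whether $\Phi^h(G)=\Phi^h(G')$ for all $h$, even for graphs related as in Theorem~\ref{thm:depth}(i).
\end{thmx}

\begin{proof}
Take a 3-CNF formula with at least two clauses, and give its $j$-th variable the $j$-th prime $p_j$. An integer $i\ge1$ encodes the assignment in which variable $j$ is true exactly when $p_j\mid i$. Every assignment has such an encoding.

Whether a clause is satisfied depends only on $i$ modulo the product of its at most three primes. The satisfying values of $i$ are therefore recognized by a cyclic automaton of polynomial size. Apply Lemma~\ref{lem:graph} to these automata. Then $\ell(\sigma^h(xy))=\ell(\sigma^h(yx))$ for all $h$ if and only if the formula is unsatisfiable. The claim about $\Phi^h$ follows from \eqref{eq:root} as in the previous proof.
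\end{proof}

\paragraph{Upper bounds}
In this part lists may have repeated entries, counted as separate edges, and labels may be arbitrary strings. Let $W(h)\ge1$ be the largest number of walks with a common starting node and a common length at most $h$.

\begin{lemmx}\label{lem:upper}
For every ordered graph on $n$ nodes there is a positive integer $P\le2(n!)^2$ such that every separation depth is less than
\[
H=n+P\bigl(n+(2W(nP))^{n^2}\bigr).
\]
\end{lemmx}

\begin{proof}
Let $M$ be the adjacency matrix and $L_h=(|s_v^h|)_v$, so that $L_h=M^hL_0$. Let $P$ be the number of roots of unity in the splitting field of the characteristic polynomial of $M$. This field has degree at most $n!$, so Euler's function satisfies $\sqrt{P/2}\le\varphi(P)\le n!$. The group $U$ generated by the $P$-th powers of the nonzero eigenvalues is torsion-free. Indeed, if $\alpha$ lies in the field and $\alpha^P$ is a root of unity, then so is $\alpha$, and $\alpha^P=1$.

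Suppose $u\ne v$ and $s_u^h=s_v^h$ for all $h<H$. Fix $h_0$ with $n\le h_0<n+P$. It suffices to prove equality at all depths $h_0+Pj$, $j\ge0$.

\emph{Lengths.} Consider the functions $j\mapsto\sum_{\alpha\in U}c_\alpha(j)\alpha^j$ on $\mathbb N$, with finitely many nonzero polynomials $c_\alpha$. Such a representation is unique, so these functions form a ring $\mathcal E$ isomorphic to the group ring of $U$ over $\mathbb C[j]$. Since $U$ is free abelian, $\mathcal E$ has no zero divisors. The shift $\theta$, given by $(\theta\xi)(j)=\xi(j+1)$, is injective on $\mathcal E$.

Let $\Lambda$ be the additive group generated by the $n$ coordinate functions of $j\mapsto L_{h_0+Pj}$. As $h_0\ge n$, the Jordan form of $M$ gives $\Lambda\subseteq\mathcal E$. Also $\theta\Lambda\subseteq\Lambda$, because $M^P$ is an integer matrix. Let $R=\mathbb Z[\Lambda]$ be the group ring, with monomials $X^\xi$. It is an integral domain. The shift induces an injective endomorphism of $R$, and hence of its field of fractions. Define ring homomorphisms
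\[
\mathrm{ev}_j:R\to\mathbb Z[x,x^{-1}],\qquad X^\xi\mapsto x^{\xi(j)}.
\]
They satisfy $\mathrm{ev}_j\circ\theta=\mathrm{ev}_{j+1}$.

\emph{Strings.} Identify the letters with distinct positive integers, and encode $w_0w_1\cdots w_l$ by $\sum_iw_ix^i$. This encoding is injective. Let $F_j$ be the column vector of the encodings of all node strings at depth $h_0+Pj$.

The string of a node at depth $h_0+P(j+1)$ is a concatenation of strings at depth $h_0+Pj$, one for each walk of length $P$ from that node. As a function of $j$, the starting position of each piece belongs to $\Lambda$. Hence $F_{j+1}=\mathrm{ev}_j(J)F_j$ for a matrix $J$ over $R$ that has one monomial for each such walk.

Define row vectors $C_0=\mathbf 1_u-\mathbf 1_v$ and $C_{i+1}=\theta(C_i)J$, and put $E_j=C_0F_j$. Thus $E_j=0$ exactly when the two strings agree at depth $h_0+Pj$. By induction on $i$,
\begin{equation}\label{eq:prop}
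E_{j+i}=\mathrm{ev}_j(C_i)F_j .
\end{equation}
The entries of $C_i$ together consist of at most $2W(iP)$ signed monomials, one for each walk of length $iP$ from $u$ or $v$.

Let $c\le n$ be the least index for which $C_0,\dots,C_c$ are linearly dependent over the field of fractions. Applying $C\mapsto\theta(C)J$ repeatedly shows that every $C_i$ lies in the span of $C_0,\dots,C_{c-1}$. Choose a nonzero $c\times c$ minor $\delta$ of these $c$ rows. By Cramer's rule, every $\delta C_i$ is an $R$-linear combination of them. Now \eqref{eq:prop} gives
\begin{equation}\label{eq:good}
\mathrm{ev}_j(\delta)\ne0\ \text{ and }\ E_j=\dots=E_{j+c-1}=0\quad\Longrightarrow\quad E_{j+i}=0\text{ for all }i\ge0 .
\end{equation}

\emph{Choice of $j$.} Let $\xi_1,\dots,\xi_T$ be the distinct exponents that occur in $\delta$. Expanding the determinant shows that $T\le(2W(nP))^n$. The function
\[
\pi=\prod_{i=2}^T(\xi_i-\xi_1)
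\]
is a nonzero element of $\mathcal E$. Whenever $\pi(j)\ne0$, the term with exponent $\xi_1$ cannot cancel, so $\mathrm{ev}_j(\delta)\ne0$.

The monomials of degree $T-1$ in the $n$ generators of $\Lambda$ span a shift-invariant space of dimension at most $T^n$, and this space contains $\pi$. By the Cayley--Hamilton theorem, $\pi$ satisfies a monic linear recurrence of order at most $T^n$. Thus $\pi(j)\ne0$ for some $j<T^n$. Our assumption gives $E_0=\dots=E_{j+c-1}=0$, and \eqref{eq:good} completes the proof.
\end{proof}

\begin{thmx}\label{thm:upper}
Consider an ordered graph with $n\ge2$ nodes and $m\ge2$ edges. Every separation depth is at most
\begin{enumerate}[label=(\roman*)]
\item $2^{O(\sqrt{n\log n})}$ if the graph is bounded,
\item $2^{O(n^3(n\log n+\log m))}$ if it has polynomial growth,
\item $m^{2^{O(n\log n)}}$ in general.
\end{enumerate}
HD0L sequence equivalence is coNP-complete both for bounded systems and for systems of polynomial growth.
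\end{thmx}

\begin{proof}
(i) Call a node \emph{mortal} if it reaches no cycle. Its strings are empty from depth $n$ on. In a bounded graph, every out-neighbor of a cycle node other than its successor is mortal. So from depth $n$ on, the strings of a node on a cycle of length $p$ are periodic with period $p$.

Every walk of length $n$ meets a cycle and therefore ends in a cycle node or a mortal node. Hence from depth $2n$ on, all strings are periodic with period the least common multiple of the cycle lengths. The cycles are disjoint, and Landau's theorem applies.

(ii), (iii) Under polynomial growth, a walk with given start and length is determined by the at most $n-1$ edges at which it changes component and the times at which it uses them. So $W(h)\le(1+mh)^n$. In general $W(h)\le m^h$. Insert these bounds into Lemma~\ref{lem:upper}.

Hardness is Theorem~\ref{thm:conp}. It remains to show that inequivalence is in NP under polynomial growth. Guess a depth $h$ within the bound (ii), written in binary. For $i\le h$, the entries of $M^i$ and $L_i$ have polynomially many bits and can be computed by repeated squaring. Accept if $|s_u^h|\ne|s_v^h|$.

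Otherwise guess an occurrence of a letter in each of the two strings. An occurrence is specified by a walk of length $h$, described as above, and a position in the label of its last node. Its position in the whole string is the position in that label plus one term for each step. The term for step $i$ is the sum of $|s_w^{h-i}|$ over the entries $w$ that precede the chosen entry in the current list.

Group the steps by the edge they use. An edge between components is used at most once. An edge on a cycle of length $p$ is used at times that form an arithmetic progression with difference $p$. The contribution of each edge therefore has the form
\[
\mathbf f\,M^{i}\bigl(I+M^p+\dots+M^{lp}\bigr)L_0,
\]
with a known integer row vector $\mathbf f$ and $i+lp\le h$. By doubling, it can be evaluated with $O(\log h)$ matrix operations. Accept if the two positions are equal and the two letters differ.
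\end{proof}

\paragraph{Spectrum kernels}
The $k$-gram frequencies used in~\cite{kong} behave better when $k$ is fixed. The upper bound below is the standard passage to the substitution on blocks~\cite{que}. The lower bound uses our circuit. Labels are again single letters.

\begin{thmx}\label{thm:kgram}
In a graph on $n\ge2$ nodes, if the $k$-gram frequency vectors of $s_u^h$ and $s_v^h$ agree for all $h<n+2n^k$, then they agree for all $h$. For each fixed $r\ge2$ there is $k=2^{O(r\log r)}$ such that their first difference can occur at depth $\Omega(n^r)$.
\end{thmx}

\begin{proof}
Let $\sigma'$ be the morphism on the non-mortal nodes obtained from $\sigma$ by deleting mortal nodes, and put $\psi(w)=s_w^n$ for each non-mortal node $w$. Both morphisms are nonerasing. We have $s_v^{n+h}=\psi(\sigma'^h(v))$, where a mortal $v$ is read as the empty word.

Under a nonerasing morphism, each occurrence of a substring of length at most $k$ in the image is covered by a unique minimal substring of the argument, again of length at most $k$. So $\sigma'$ and $\psi$ act linearly on the vectors that count nonempty substrings of length at most $k$. For words over the nodes, these vectors have dimension at most $2n^k$. The first claim follows from the Cayley--Hamilton theorem.

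For the second claim let $k=2K_r$. Repeat the proof of Theorem~\ref{thm:depth} with $r$ distinct primes between $n/(64r)$ and $n/(32r)$. For large $n$ such primes exist, and $G$ and $G'$ together have at most $n$ nodes. Their root strings first differ at a depth of at least $(n/(64r))^r$. At that depth both have length exactly $k$, so their $k$-gram vectors differ.
\end{proof}

\paragraph{Evolving graphs}
With several snapshots, the automata in Lemma~\ref{lem:graph} need not be unary.

\begin{thmx}\label{thm:pspace}
HDT0L sequence equivalence is PSPACE-hard, even for ordered graphs with two snapshots and two labels. It is PSPACE-complete under the promise that all strings have length at most a number given in binary. Equivalence of total deterministic copyful streaming string transducers is PSPACE-hard.
\end{thmx}

\begin{proof}
Apply Algorithm~\ref{alg} to an instance of Kozen's problem over two letters. By Lemma~\ref{lem:graph}, the two roots have equal strings for all $z$ if and only if the automata accept no common nonempty word. Since PSPACE is closed under complement, hardness follows. Outside the circuit and the root, and at the input nodes, strings have length at most $q_0+1$. Each of the $D$ layers multiplies this bound by at most nine. So the instance satisfies the promise with the bound $2\cdot9^D(q_0+1)$.

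For membership, choose a prime $p$ of polynomially many bits that exceeds the length bound and the number of letters. Encode strings by polynomials as in Lemma~\ref{lem:upper}, now over $\mathbb F_p$. Distinct strings give distinct polynomials of degree less than $p$, and these differ at some $\zeta\in\mathbb F_p$. Guess $\zeta$, and then guess $z$ from right to left. For each node maintain the value of its polynomial at $\zeta$ and the length of its string. These data can be updated under concatenation in polynomial space. Savitch's theorem gives membership in PSPACE.

Finally, a copyful streaming string transducer updates its string registers by concatenation at each input letter and may use a register several times~\cite{fr}. Take one register for each node, initialized with its label. On letter $\gamma$, assign to register $v$ the concatenation of the registers in $N_v^\gamma$. After reading the reversal of $z$, register $v$ holds $s_v^z$. The two transducers that output the root registers of $G$ and $G'$ are therefore equivalent exactly when the roots have equal strings for all $z$.
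\end{proof}

\section{Examples}\label{sec:ex}

We ran no experiments. Table~\ref{tab} evaluates the formulas in the proofs for three instances of Theorem~\ref{thm:depth}. The number of nodes in each graph is at most
\[
r(8r+2)(27\lambda+1)+8(p_1+\dots+p_r)+q_0+7,
\]
and we have not tried to reduce it.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$r$ & $q_0$ & Circuit depth $D$ & Nodes, at most & Separation depth $h^*$\\
\midrule
10 & 90 & 80 & $1.6\cdot10^5$ & $>6\cdot10^{9}$\\
20 & 170 & 180 & $7.1\cdot10^5$ & $>5\cdot10^{26}$\\
30 & 250 & 270 & $1.6\cdot10^6$ & $>3\cdot10^{46}$\\
\bottomrule
\end{tabular}
\caption{Depth at which exchanging two edges first changes a node string.}\label{tab}
\end{table}

For comparison, consider ordered color refinement, which recolors a node by its old color together with the \emph{list} of its neighbors' colors. Nodes with equal stable colors are string equivalent, by induction on the depth. This refinement therefore separates the two roots in fewer than $2n$ rounds. The delays in Table~\ref{tab} come entirely from dropping the boundaries between neighbors.

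\section{Conclusions}\label{sec:concl}

Concatenation alone can compute conjunctions at polynomial cost. Consequently, no polynomial traversal depth exhausts the information in the strings of an ordered graph. HD0L sequence equivalence is coNP-hard, and coNP-complete for polynomial growth, while HDT0L sequence equivalence is PSPACE-hard.

Three questions remain. We do not know whether unrestricted HD0L equivalence is in coNP, or whether a singly exponential depth always suffices. The complexity of unrestricted HDT0L equivalence lies between PSPACE and the Ackermannian upper bound. Finally, our lower bounds use directed cycles and the breadth-first traversal. Polynomial depth may still suffice for undirected graphs, or for the traversal of~\cite{kong} that also records the labels of intermediate nodes in preorder.

\end{document}
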